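# How many pilot fits does it take to adapt to sparsity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Spike-and-Slab LASSO (SS-LASSO) estimates a sparse normal mean by tuning its prior to the size of a pilot model. We find the exact limits of this strategy for n unit-variance observations with at most p nonzero means, where p is unknown, p → ∞ and p = o(n). We allow a fixed number k of thresholding pilots, seen only through their selected sets, followed by any coordinatewise estimator or product posterior. The criterion is the multiple of the minimax value 2p log(n/p) that bounds the squared error with probability tending to one. For pilots chosen in advance, the best multiple is an explicit constant C_k > 1, with C₁ = 2 and C_k − 1 ∼ 4^(−k−1). For pilots chosen sequentially, it is 2 with one pilot, C₃ ≈ 1.0098 with two, and exactly 1 with three. SS-LASSO modes and plug-in posteriors attain all these constants. In contrast, the original two-step estimator has maximal risk of order p log n. We compute its constant and show that o(√log n) iterations do not make it rate-adaptive.

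## 1. Plug-in adaptation revisited

Suppose that

$$Y_i=\beta_i+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. } \mathcal N(0,1),\qquad i=1,\dots,n,$$

where $\beta\in l_0[p]=\{\beta:\|\beta\|_0\le p\}$. Throughout, $p=p_n\to\infty$ and $p=o(n)$. The minimax risk under squared error is $(1+o(1))\,2p\log(n/p)$ [6]. The same value is a barrier in probability: for each $\epsilon>0$ and any estimator, the loss exceeds $(1-\epsilon)2p\log(n/p)$ with worst-case probability tending to one [11, Section 5].

Tuning a prior or a penalty for this target requires knowledge of $p$. Ročková [10, Section 4.1] proposed computing a conservative SS-LASSO mode, counting its nonzero entries, and refitting with the count $\hat p$ in place of $p$. She bounded the risk by a multiple of $p\,\mathsf E\log(n/\hat p)$, and obtained the minimax rate when all nonzero means exceed a multiple of $\sqrt{p\log n}$. A similar count is used to tune the horseshoe [13]. There the known rate is $p\log n$, and simulations show that the count misses moderate signals [14].

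Two questions arise. Does the second step improve the maximal risk? And how well could any method of this kind do, with better pilots, more of them, and an arbitrary final step?

For the first question, we show that the maximal risk of the two-step estimator is asymptotically between one quarter of that of the universal LASSO and all of it. For the second, we find the best attainable multiple of $2p\log(n/p)$, for squared error in probability.

| Number of thresholding pilots | 1 | 2 | 3 | large fixed $k$ |
|---|---|---|---|---|
| Chosen in advance | 2 | 1.0753… | 1.0098… | $\approx 1+4^{-k-1}$ |
| Chosen sequentially | 2 | 1.0098… | 1 | 1 |

In this sense, three sequential pilots are necessary and sufficient for sharp adaptation, and no fixed number chosen in advance is enough.

Sharp adaptation from the full data is well understood. It is achieved by false discovery rate thresholding [1, 8] and by SLOPE [11], which are defined through all the ordered observations. Our concern is how little information must be shared between coordinates. Cai [2] showed, in function estimation, that adaptation needs some sharing, and Szabó and van Zanten [12] studied adaptation to smoothness under communication constraints. We know of no earlier lower bound for the class considered here.

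Several tools are borrowed. Subtracting a null confidence band from a count to bound the sparsity from below follows [9, 3], and the calculus of exponents for counts follows [5]. Matching two mixtures on finitely many functionals is a standard route to lower bounds; see [4] for estimating sparsity. Here one pair of priors must work against thresholds that are not known beforehand. We arrange this by combining an interpolation bound, uniform in the thresholds, with a noise-shifting argument familiar from differential privacy [7].

Section 2 defines the procedures and Section 3 gives two basic estimates. Section 4 treats the two-step estimator, Section 5 derives the optimal constants, and Section 6 discusses their scope.

## 2. Pilot procedures and the Spike-and-Slab LASSO

A penalized estimator that applies the same symmetric penalty to each coordinate selects a set of the form $\{i:|Y_i|>t\}$. This motivates the following class.

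**Definition 2.1.** Let $\xi$ be auxiliary randomness, independent of the data. A *$k$-pilot procedure* observes the sets

$$S_j=\{i:|Y_i|>t_j\},\qquad t_j=t_j(\xi,S_1,\dots,S_{j-1})\in[0,\infty),\qquad j=1,\dots,k.$$

Its *transcript* is $\mathcal T=(\xi,S_1,\dots,S_k)$, and its output is $\hat\beta_i=f_i(Y_i,\mathcal T)$. All these functions are measurable and may depend on $n$ but not on $p$. The procedure is *parallel* if the thresholds depend on $\xi$ only.

**Definition 2.2.** A procedure *adapts with constant $C$* if, for every $\epsilon>0$ and every sequence $p\to\infty$ with $p=o(n)$,

$$\sup_{\beta\in l_0[p]}\mathsf P_\beta\big(\|\hat\beta-\beta\|^2>(C+\epsilon)\,2p\log(n/p)\big)\to0. \tag{2.1}$$

It *adapts in risk with constant $C$* if its maximal risk is at most $(C+o(1))\,2p\log(n/p)$ for every such sequence.

A draw from the posterior of any product prior tuned by $\mathcal T$ is a $k$-pilot procedure. For such a draw, (2.1) is the usual statement of posterior contraction.

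The SS-LASSO prior of [10] has i.i.d. coordinates with density $(1-\theta)\psi_0+\theta\psi_1$, where $\psi_j(u)=\frac{\lambda_j}2e^{-\lambda_j|u|}$ and $\lambda_0>\lambda_1$. We fix $0<\lambda_1<e^{-2}$ and use two calibrations from that paper. They are indexed by $x\ge1/2$, which stands for $n/p$.

- $\hat\beta[x]$ is the global posterior mode when $\lambda_0\asymp x^\nu$ and $(1-\theta)/\theta\asymp x^{1-\nu}$. Here $\nu\in(0,1]$ is fixed and may differ between the pilots and the final fit. Ties are resolved in favor of zero.
- $\tilde\beta[x]$ is a posterior draw when $\lambda_0=(1-\theta)/\theta=x$.

We write $L=\log n$, $\ell=\log(n/p)$ and $\tau(x)=\sqrt{2\log(x\vee1)}$. The *level* of a threshold $t$ is $t^2/(2L)$. The law of $|\mu+\varepsilon|$ is $\Lambda_\mu$, and its tail is $\Gamma_\mu(t)=\Lambda_\mu(t,\infty)$. The letter $K$ denotes positive constants that may change from line to line.

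**Lemma 2.1.** *There is a threshold $\Delta(x)\ge\lambda_1$ such that $\hat\beta_i[x]=0$ exactly when $|Y_i|\le\Delta(x)$. Moreover:*

*(i) $|\Delta(x)-\tau(x)|\le K$, and $\Delta(x)=\tau(x)+\lambda_1+o(1)$ as $x\to\infty$;*

*(ii) $|\hat\beta_i[x]|\le|Y_i|$ and $|\hat\beta_i[x]-Y_i|\le|Y_i|\wedge\Delta(x)$;*

*(iii) $|\hat\beta_i[x]-Y_i|\le K$ whenever $|Y_i|\ge\Delta(x)+1$.*

*Proof.* See Appendix A.1. This is a variant of [10, Theorem 3.1]. □

In particular, the pilot $\hat\beta[n^q]$ has level $q+o(1)$.

## 3. What a model size reveals

Let $N(t)=\#\{i:|Y_i|>t\}$. We correct this count for the null coordinates by setting

$$\underline p(t)=\big[N(t)-n\Gamma_0(t)-s(t)\big]_+,\qquad s(t)=L\sqrt{n\Gamma_0(t)}+L^2 .$$

Let $\mathcal E$ be the event that

$$|N(t)-\mathsf EN(t)|\le L\sqrt{\mathsf EN(t)}+L^2\quad\text{for all }t\ge0, \tag{3.1}$$

and that the same holds for $N_0(t)=\#\{i\le n:|\varepsilon_i|>t\}$.

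**Lemma 3.1.** *Uniformly over $\beta\in l_0[p]$, we have $\mathsf P_\beta(\mathcal E^c)\le Kne^{-L^2/K}$. On $\mathcal E$ the following hold for large $n$.*

*(i) For all $t$, $N(t)\le p+n\Gamma_0(t)+s(t)$, so that $\underline p(t)\le p$. Also $N(t)+1\le2\mathsf EN(t)+2L^2$.*

*(ii) If $m$ coordinates satisfy $|\beta_i|\ge\mu\ge1$, then $\underline p(t)\ge m\Gamma_\mu(t)/K-3s(t)$ for all $t\ge\lambda_1$.*

*(iii) Suppose in addition that $m\ge n^{1-b-o(1)}$, $\mu^2/(2L)\to r$ and $t^2/(2L)\to q$. If*

$$g:=b+(\sqrt q-\sqrt r)_+^2<\min\{1,(1+q)/2\},$$

*then $\underline p(t)\ge n^{1-g-o(1)}$.*

*Proof.* The mean $\mathsf EN(t)$ decreases continuously from $n$ to $0$. At each of the $n$ points where it is a positive integer, Bernstein's inequality gives (3.1) with half the margin, except with probability $2e^{-L^2/K}$. Monotonicity extends the bound to all $t$. The same argument applies to $N_0$. Part (i) follows from (3.1) and $N\le p+N_0$.

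For (ii), put $B=\mathsf EN(t)-n\Gamma_0(t)$, so that $B\ge m(\Gamma_\mu(t)-\Gamma_0(t))$. The likelihood ratio $d\Lambda_1/d\Lambda_0$ is increasing. Hence

$$\Gamma_\mu(t)/\Gamma_0(t)\ge\Gamma_1(\lambda_1)/\Gamma_0(\lambda_1)>1,$$

and $B\ge m\Gamma_\mu(t)/K$. By (3.1), $\underline p(t)\ge B-L\sqrt B-2s(t)\ge B/2-3s(t)$.

Part (iii) follows from $\Gamma_\mu(t)=n^{-(\sqrt q-\sqrt r)_+^2+o(1)}$ and $s(t)=n^{(1-q)_+/2+o(1)}$. □

The next lemma reduces the loss of the final fit to a function of its threshold.

**Lemma 3.2.** *Let $\hat p\in[0,n]$ be any statistic, and put $\hat x=n/(\hat p+1)$ and $\hat\tau=\tau(\hat x)$. Let $\check\beta$ be either $\hat\beta[\hat x]$ or $\tilde\beta[\hat x]$. Then*

$$\|\check\beta-\beta\|\le\Big(\sum_i\beta_i^2\wedge\hat\tau^2\Big)^{1/2}+W,$$

*where $W^2\ge\sum_{i:\beta_i=0}\check\beta_i^2$ and $\sup_{l_0[p]}\mathsf E_\beta[W^2\mathbb I_F]=o(p\ell)$. Here $F=\{\hat p\le p+3L^2\}$ for the mode and $F=\{\hat p\le p\}$ for the draw.*

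*Proof.* See Appendix A.1. □

The loss of the mode never exceeds $KnL+2\|\varepsilon\|^2$. The event $\mathcal E^c$ therefore contributes $o(1)$ to its risk and can be ignored.

## 4. Risk properties of the two-step estimator

In our notation, the estimator of [10, Definition 4.1] is

$$\hat\beta_{\rm TS}=\hat\beta\big[n/(\hat p+1)\big],\qquad \hat p=\|\hat\beta[n^a]\|_0,$$

for a fixed $a\ge1$. The bound on $\hat p$ in [10, Theorem 4.2] uses $a>4(1+\lambda_1)$, while the simulations there use $a=1$.

**Theorem 4.1.** *Suppose $\ell/L\to b\in[0,1]$, and put $R=\min\{1,(a+b)^2/(4a)\}$. Then*

$$\sup_{\beta\in l_0[p]}\mathsf E_\beta\|\hat\beta_{\rm TS}-\beta\|^2=(R+o(1))\,2p\log n .$$

*For fixed $0<r<R$, a vector with $p$ entries equal to $\sqrt{2r\log n}$ has risk at least $(r-o(1))\,2p\log n$. For fixed $r>R$, the risk is $o(p\log(n/p))$ uniformly over those $\beta\in l_0[p]$ whose nonzero entries have modulus at least $\sqrt{2r\log n}$.*

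*Proof.* Work on $\mathcal E$. The pilot threshold $t=\Delta(n^a)$ has $n\Gamma_0(t)\le1$ for large $n$. Thus $\hat p\le p+3L^2$, and Lemma 3.2 applies.

Let $\mu^2=2RL$ and $m=\#\{i:|\beta_i|>\mu\}$. We claim that

$$m\le p/L\qquad\text{or}\qquad\hat\tau\le(1+o(1))\mu. \tag{4.1}$$

If $R=1$, this follows from $\hat\tau^2\le2L$. If $R<1$, then $b+(\sqrt a-\sqrt R)^2=R$. When $m>p/L$, Lemma 3.1(iii) then gives $\hat p\ge\underline p(t)\ge n^{1-R-o(1)}$, which proves (4.1). Either alternative yields $\sum_i\beta_i^2\wedge\hat\tau^2\le(1+o(1))p\mu^2$, and the upper bound follows.

Now let all nonzero entries have modulus at least $\sqrt{2rL}$, with $r>R$. If $m\le p/L$, Lemma 3.2 gives risk $o(p\ell)$. Otherwise the final threshold is at most $(1+o(1))\mu$. By Lemma 2.1(iii), a nonzero coordinate is then shrunk by at most $K$ unless $|\varepsilon_i|\ge\sqrt L/K$. In that case it is shrunk by at most $K|\varepsilon_i|$, by Lemma 2.1(ii). So the nonzero coordinates contribute $O(p)$ to the risk, and the others contribute $o(p\ell)$.

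Finally, take $p$ entries equal to $\sqrt{2rL}$, with $r<R$. Lemma 3.1(i) gives

$$\hat p+1\le n^{1-r'+o(1)},\qquad r'=\min\{1,\ b+(\sqrt a-\sqrt r)^2\}>r.$$

The final threshold has level at least $r'-o(1)$, so each signal is set to zero with probability tending to one. Letting $r\uparrow R$ completes the proof. □

Since $R\ge1/4$, the estimator misses the minimax rate whenever $p=n^{1-o(1)}$. For $a\ge4$ we have $R=1$, and the maximal risk matches that of the universal LASSO to first order. The theorem also lowers the signal strength required in [10] from order $\sqrt{p\log n}$ to order $\sqrt{\log n}$.

One might try to repair the estimator by repeating the update. This helps only slowly.

**Theorem 4.2.** *Let $\hat p_0=0$, $\hat\beta^{(j)}=\hat\beta[n/(\hat p_j+1)]$ and $\hat p_{j+1}=\|\hat\beta^{(j)}\|_0$, with one fixed calibration. If $k=k_n=o(\sqrt{\log n})$, then*

$$\sup_{\beta\in l_0[p]}\mathsf E_\beta\|\hat\beta^{(k)}-\beta\|^2\ge(1-o(1))\frac{2p\log n}{(k+1)^2}.$$

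*In particular, $\hat\beta^{(k)}$ does not adapt in risk with any finite constant.*

*Proof.* Take $p$ entries equal to $\mu=(1-\epsilon)\sqrt{2L}/(k+1)$, and let $\Delta_j$ be the threshold of $\hat\beta^{(j)}$. For $t\ge\mu$ we have $\mathsf EN(t)\le ne^{-(t-\mu)^2/2}$. On $\mathcal E$, Lemmas 2.1(i) and 3.1(i) therefore give

$$\Delta_{j+1}\ge\min\{\Delta_j-\mu,\sqrt{2L}\}-K\qquad\text{whenever }\Delta_j\ge\mu .$$

By induction, $\Delta_j\ge\sqrt{2L}-j\mu-(j+1)K$ for $j\le k$. Hence $\Delta_k-\mu\ge(\epsilon-o(1))\sqrt{2L}$, and the risk is at least $(1-o(1))p\mu^2$. For the last assertion, choose $p$ with $\ell\to\infty$ and $\ell=o(L/(k+1)^2)$. □

## 5. The exact price of k pilots

For $\rho\ge1$, define

$$\kappa(\rho)=\frac{(1+\rho)^2}{4\rho},\qquad b_0=0,\qquad b_{j+1}=\frac{1+\rho b_j}{2}.$$

We will use the identity

$$\sqrt{\kappa(\rho)}+\sqrt{\kappa(\rho)-1}=\sqrt\rho. \tag{5.1}$$

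As $\rho$ grows from $1$, the product $\kappa(\rho)b_k$ increases from $1-2^{-k}$ to infinity. Let $\rho_k>1$ be the point where it equals one, and set

$$C_k=\kappa(\rho_k).$$

Then $C_1=2$, $C_2=1.0753\ldots$ and $C_3=1.0098\ldots$, with $\rho_3=1.2186\ldots$

For $k\ge3$, the defining equation reads $(\rho_k/2)^k=1-(2-\rho_k)/C_k$. It gives $\rho_k-1\le(3/4)^k$, then $\rho_k-1\sim2^{-k}$, and so $C_k-1\sim4^{-k-1}$.

### 5.1. Optimal SS-LASSO procedures

Run pilots $\hat\beta[x_j]$, and put $\underline p_j=\underline p(\Delta(x_j))$. This uses only the size of the $j$th model. Set $\hat p=\max_j\underline p_j$ and $\hat x=n/(\hat p+1)$. We consider three designs.

- **Design A ($k$ parallel pilots).** With $\rho=\rho_k$, take $x_j=n^{\rho b_{j-1}}$ for $j=1,\dots,k$.
- **Design B (two pilots).** With $\rho=\rho_3$, take $x_1=n^{\rho/2}$. Take $x_2=1$ if $\underline p_1>n^{1/4}$, and $x_2=n^{\rho b_2}$ otherwise.
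- **Design C (three pilots).** Take $x_1=1$, $x_2=n$ and $x_3=\max\{1,\ n/(\underline p_2+1)^{3/2}\}$.

**Theorem 5.1.** *The mode $\hat\beta[\hat x]$ and the posterior draw $\tilde\beta[\hat x]$ adapt with constant $C_k$ under Design A, $C_3$ under Design B, and $1$ under Design C. The mode also adapts in risk with these constants.*

*Proof.* Put $\rho=1$ for Design C, so that the claimed constant is always $C=\kappa(\rho)$. Let $\mu^2=2C\ell$. By Lemmas 3.1(i) and 3.2, it suffices to show that

$$\sum_i\beta_i^2\wedge\hat\tau^2\le(1+o(1))p\mu^2 \tag{5.2}$$

uniformly over $\beta\in l_0[p]$ and over outcomes in $\mathcal E$. This is a deterministic statement. We may therefore pass to a subsequence along which $\ell/L\to b$ and the pilot levels converge.

Let $m=\#\{i:|\beta_i|>\mu\}$. Since $\hat\tau^2\le2L$, (5.2) holds if $Cb\ge1$ or $m\le p/L$. Assume from now on that $Cb<1$ and $m>p/L$, so that $m=n^{1-b+o(1)}$. Each of the following two conditions implies (5.2).

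*(a) $b=0$, and some pilot has $x_j=1$.* That pilot has a bounded threshold, so Lemma 3.1(ii) gives $\hat p\ge m/K$. Hence

$$m\hat\tau^2\le2m\ell+2m\log(Kp/m)\le m\mu^2+O(p).$$

The remaining coordinates contribute at most $(p-m)\mu^2$.

*(b) $b>0$, and some pilot has limiting level $q\in(2b-1,\rho b]$.* Apply Lemma 3.1(iii) with $r=Cb$. By (5.1), $g\le b+(C-1)b=Cb<1$. If $q\le Cb$, then $g=b<(1+q)/2$. If $q>Cb$, then $g<\min\{q,1\}\le(1+q)/2$. Thus $\hat p\ge n^{1-Cb-o(1)}$, which gives $\hat\tau\le(1+o(1))\mu$.

It remains to check that each design meets (a) or (b).

*Design A.* The $j$th pilot does so for $b\in[b_{j-1},b_j)$. These intervals cover $[0,1/C)$.

*Design B.* The first pilot has level $q=\rho/2\in(1/2,3/4)$ and handles $b\in[1/2,b_2)$. If $b<1/2$, this pilot has $g\le b+(\sqrt q-\sqrt b)^2\le q$. Then $\underline p_1>n^{1/4}$, so $x_2=1$, which handles this range. If $b\ge b_2$, then $b>3/4$ and $\underline p_1\le p<n^{1/4}$. The second pilot then has level $\rho b_2$ and handles $[b_2,b_3)=[b_2,1/C)$.

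*Design C.* The first pilot handles $b<1/2$. For $1/2\le b<1$, the second has

$$g=b+(1-\sqrt b)^2\le b+(1-b)/3<1.$$

Consequently $n^{2(1-b)/3-o(1)}\le\underline p_2+1\le n^{1-b+o(1)}$. The third pilot therefore has limiting level in $[(3b-1)/2,\,b]\subset(2b-1,b]$. □

Design C shows why interaction helps. The universal count can be too small to tune the final fit, but it is accurate enough to locate a threshold whose count can.

### 5.2. Lower bounds

**Theorem 5.2.** *Fix $k\ge1$.*

*(i) No parallel $k$-pilot procedure adapts with a constant $C<C_k$. If its thresholds are nonrandom, it does not adapt in risk with such a constant either.*

*(ii) No two-pilot procedure, even a sequential one, adapts with a constant $C<C_3$.*

Every one-pilot procedure is parallel. Theorems 5.1 and 5.2, with the minimax barrier quoted in Section 1, thus establish the whole table.

The proof shows that the window in condition (b) is essentially necessary. Pilots below it lose the signals in the fluctuations of the null count. Pilots above it see so few signals that a much sparser set of decoys can imitate them.

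For a measure $G$ on $(0,\infty)$ of mass $|G|\le1$, let $\mathsf P_G$ be the joint law under which the $\beta_i$ are i.i.d. from $(1-|G|)\delta_0+G$. If $G$ is random, we also average over $G$. Given $q_+>0$ and $0<c<1$, define the *decoy measure*

$$D=D_\omega=\sum_{l=0}^{k-1}\omega_l\,\delta_{T-l},\qquad T=\sqrt{2q_+L},\qquad \omega\sim{\rm Unif}[0,n^{-c}]^k. \tag{5.3}$$

Call $q_-$ *admissible for $b$* if $q_-=0$ or $0<q_-<2b-1$. Let $\mathcal A$ be the event that no pilot has level in $(q_-,q_+)$.

**Proposition 5.1.** *Let $0<b<r<c<1$, let $q_-$ be admissible for $b$, and let $\sqrt{q_+}>\sqrt r+\sqrt{c-b}$. Put $M=n^{-b}\delta_{\sqrt{2rL}}$. Let $H$ be a possibly random measure, independent of $\omega$, with $|H|\le Kn^{-c}$.*

*If a $k$-pilot procedure adapts with constant $C<r/b$, then $\mathsf P_{M+D+H}(\mathcal A)\to0$. If it adapts in risk with constant $C<r/b$, then $\limsup\mathsf P_{M+D+H}(\mathcal A)<1$.*

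*Proof.* See Appendix A.2. □

*Proof of Theorem 5.2(i).* Let $\rho=\rho_k$, and choose $\max\{1,C\}<C'<C''<C_k$. Define

$$b_0'=\epsilon,\qquad b_{j+1}'=\frac{1+\rho b_j'}2+\epsilon .$$

As $\epsilon\to0$, $b_k'\to1/C_k$. We may thus fix $\epsilon>0$ with $C''b_k'<1$. For $j=0,\dots,k$, put

$$r_j=C'b_j',\qquad c_j=C''b_j',\qquad\zeta_j=\rho b_j',\qquad J_j=(\zeta_{j-1},\zeta_j), \tag{5.4}$$

where $\zeta_{-1}=0$. Then $\zeta_{j-1}$ is admissible for $b_j'$, and (5.1) gives $\sqrt{\zeta_j}>\sqrt{r_j}+\sqrt{c_j-b_j'}$. So Proposition 5.1 applies, with $H=0$, to each of the $k+1$ disjoint windows $J_j$.

The levels of a parallel procedure have the same law under every prior. If it adapted with constant $C$, all $k+1$ windows would contain a pilot level with probability tending to one. This is impossible with $k$ pilots. For nonrandom thresholds, one fixed window is missed surely for infinitely many $n$, which also rules out adaptation in risk. □

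Part (ii) is proved in Appendix A.2.

## 6. Discussion

The choice of pilots governs what plug-in tuning can achieve. One liberal pilot, corrected for its null count, already gives the minimax rate within a factor of two, with no condition on signal strength. Three pilots remove that factor. Repeating the conservative update $o(\sqrt{\log n})$ times does not even give the rate.

The lower bounds concern thresholds common to all coordinates, and pilots observed through their selected sets. They do not cover procedures that pool fitted values or marginal likelihoods. For random or sequential thresholds they concern the loss in probability, and we make no claim there about expected loss. Finally, the results are asymptotic, and the margin $s(t)$ has not been tuned for moderate $n$.

## Appendix

### A.1. Proofs of Sections 2 and 3

*Proof of Lemma 2.1.* Put $d=\lambda_0-\lambda_1$ and $w=(1-\theta)\lambda_0/(\theta\lambda_1)\asymp x$. For $y\ge0$, the mode minimizes

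$$\tfrac12(y-u)^2+\lambda_1u+h(u),\qquad h(u)=\log\frac{1+w}{1+we^{-du}},$$

over $u\ge0$. The function $h$ is increasing and concave, with $h(0)=0$. Comparison with $u=0$ gives

$$\Delta=\lambda_1+\inf_{u>0}\{u/2+h(u)/u\}.$$

Since $h\le\log(1+w)$, the infimum is at most $\sqrt{2\log(1+w)}$.

For large $x$, put $u_0=(\log w)/d$ and $h_0=h(u_0)=\log((1+w)/2)$. Concavity gives $h(u)\ge h_0\min\{1,u/u_0\}$, so the infimum is at least $\min\{h_0/u_0,\sqrt{2h_0}\}$. As $h_0/u_0\asymp x^\nu$, this proves (i).

For $y>\Delta$, the minimizer $u(y)$ lies in $(0,y)$ and is nondecreasing in $y$. The shrinkage $y-u(y)=\lambda_1+h'(u(y))$ is therefore nonincreasing. Letting $y\downarrow\Delta$ shows that it is at most $\Delta$, which gives (ii). If $y\ge\Delta+1$, then $u(y)\ge1$ and $h'(u(y))\le dwe^{-d}\le K$. This gives (iii). □

*Proof of Lemma 3.2.* Put $Z_i=(|\check\beta_i-Y_i|-|Y_i|\wedge\hat\tau)_+$. Then $|\check\beta_i-\beta_i|\le|\beta_i|\wedge\hat\tau+2|\varepsilon_i|+Z_i$. By Minkowski's inequality, we may take

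$$W^2=\sum_{\beta_i\ne0}(2|\varepsilon_i|+Z_i)^2+\sum_{\beta_i=0}\check\beta_i^2 .$$

We show that on $F$ we have $\mathsf E[Z_i^2\mid Y]\le K$, and that the second sum contributes $O(p\sqrt\ell)$. We will use

$$n\,\mathsf E\big[(1+\varepsilon_1^2)\,\mathbb I(|\varepsilon_1|>\sqrt{2\ell})\big]=O(p\sqrt\ell). \tag{A.1}$$

*The mode.* Lemma 2.1 gives $Z_i\le K$. Treating $p\ge L^2$ and $p<L^2$ separately shows that $\tau(n/(p+3L^2+1))=\sqrt{2\ell}-o(1)$. Since $\lambda_1>0$, we get $\Delta(\hat x)\ge\sqrt{2\ell}$ on $F$ for large $n$. Now (A.1) bounds the second sum.

*The draw.* On $F$, the value $x=\hat x$ is at least $x_0=n/(p+1)\to\infty$. Write $\pi$ for the prior density, $\phi$ for the standard normal density, and $\tau=\tau(x)$. For large $n$,

$$(\phi*\pi)(y)\ge\theta\psi_1(y)/K,\qquad(\phi*\pi)(y)\ge\phi(y)\int e^{-u^2/2}\pi(u)\,du\ge\phi(y)/2. \tag{A.2}$$

On $|u|\ge1$ we have $\pi\le2\theta\psi_1$. The posterior density there is at most $K\phi(u-y)e^{\lambda_1|u-y|}$, so this region contributes at most $K$ to $\mathsf E[Z_i^2\mid Y]$.

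On $|u|<1$ we have $Z_i\le1+(|y|-\tau)_+$. This is bounded unless $|y|=\tau+1+\lambda_1+z$ with $z\ge0$. In that case the region has posterior probability at most $Kx\,\phi(|y|-1)e^{\lambda_1|y|}\le Ke^{-z^2/2}$. Thus $\mathsf E[Z_i^2\mid Y]\le K$.

For the null coordinates, first let $|y|\le\sqrt{2\ell}$, which is at most $x_0/2$. By (A.2) and $\phi(y-u)\le\phi(y)e^{|uy|}$, the posterior second moment is at most

$$\frac{32}{x_0^2}+\frac{2}{x_0\,\phi(y)}\int u^2\phi(y-u)\psi_1(u)\,du .$$

This bound does not depend on $x$, and its integral against $\phi$ is $O(1/x_0)=O(p/n)$. For larger $|y|$, the second moment is at most $1+y^2$, because $u^2$ and $\pi(u)$ are oppositely ordered and hence negatively correlated under $\mathcal N(y,1)$. Applying (A.1) finishes the proof. □

### A.2. Proofs of Section 5.2

We need three lemmas. The constant in the first does not depend on the spacing of the thresholds.

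**Lemma A.1.** *Let $T\le y_1<\dots<y_m<y_{m+1}=\infty$, with $1\le m\le k$, and put*

$$v(z)=\Big(\int_{y_j}^{y_{j+1}}\phi(y-z)\,dy\Big)_{j\le m}.$$

*The vectors $v(T-l)$, $0\le l<m$, form a basis of $\mathbb R^m$. For $\alpha\ge k$, the coordinates of $v(T-\alpha)$ in this basis have $l_1$ norm at most $K\alpha^ke^{-\alpha^2/2}$, where $K$ depends only on $k$.*

*Proof.* With $u=e^{-(y-T)}$, we have $\phi(y-T+\alpha)=\phi(y-T)e^{-\alpha^2/2}u^\alpha$. A linear relation among the $v(T-l)$ gives a polynomial in $u$, of degree less than $m$, whose weighted integral over each of the $m$ intervals vanishes. This polynomial has a zero in each interval, so it is zero. The vectors therefore form a basis.

Write $v(T-\alpha)=\sum_l\gamma_lv(T-l)$. By the same argument, the polynomial

$$P(u)=e^{\alpha^2/2}\sum_l\gamma_le^{-l^2/2}u^l$$

agrees with $u^\alpha$ at distinct points $u_1,\dots,u_m\in(0,1)$. Newton's formula gives $P(u)=\sum_{j<m}d_j\prod_{i\le j}(u-u_i)$. The divided differences satisfy $|d_j|\le\alpha^j$, since this bounds the $j$th derivative of $u^\alpha$ on $(0,1)$. The coefficients of $P$ thus have $l_1$ norm at most $k(2\alpha)^k$, and the claim follows. □

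Let $Q_G$ be the law of $|Y_i|$ given $G$, and put $t_-=\sqrt{2q_-L}$. *Coarsen* $|Y_i|$ by collapsing $(t_-,T]$ to a point. Let $\tilde Q_G$ be the law on the coarsened space that equals $\Lambda_0$ on $[0,t_-]$, equals $Q_G$ on $(T,\infty)$, and puts the remaining mass on that point. Call an interval *low* if it lies in $[0,t_-]$ or contains $(t_-,T]$.

**Lemma A.2.** *Let $0<b<1$, and let $q_-<q_+$ be admissible for $b$. Uniformly over $|G|\le Kn^{-b}$:*

*(i) $Q_G(I)=(1+o(1))\Lambda_0(I)$, uniformly over low intervals $I$;*

*(ii) the law of the coarsened sample is within $o(1)$ of $\tilde Q_G^{\otimes n}$ in total variation.*

*Proof.* We have $|Q_G(I)-\Lambda_0(I)|\le|G|$ for every $I$, and $\Lambda_0(t_-,T]=n^{-q_-+o(1)}$. Also $d\Lambda_z/d\Lambda_0(y)\le e^{y^2/2}$, so $|dQ_G/d\Lambda_0-1|\le|G|n^{q_-}$ on $[0,t_-]$. Since $q_-<b$, this proves (i). It also shows that $\tilde Q_G$ is a probability measure for large $n$.

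Part (ii) is trivial if $q_-=0$. Otherwise, consider the chi-square divergence of the coarsened $Q_G$ from $\tilde Q_G$. The interval $[0,t_-]$ contributes at most $2|G|^2n^{q_-}$, and the collapsed point at most $|G|^2n^{q_-+o(1)}$. The total is $o(1/n)$, because $q_-<2b-1$. □

**Lemma A.3.** *Let $0<b<c<1$, and let $q_-<q_+$ be admissible for $b$. Let $M$ and $H$ have mass at most $Kn^{-b}$, with $M$ supported on $(0,\sqrt{2rL}]$, where*

$$r<q_+,\qquad b+(\sqrt{q_+}-\sqrt r)^2>c. \tag{A.3}$$

*Then, for every $k$-pilot procedure and every event $E\subset\mathcal A$ determined by its transcript,*

$$\mathsf P_{M+D+H}(E)\le\mathsf P_{D+H}(E)+o(1).$$

*The remainder is uniform in $E$, $M$ and $H$. In particular, $M$ and $H$ may be random and independent of $\omega$.*

*Proof.* The event $E$ is determined by $\xi$ and the coarsened sample. By Lemma A.2(ii), we may replace $Q_G$ by $\tilde Q_G$ on both sides.

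Fix $\xi$ and a possible value of $(S_1,\dots,S_k)$ in $\mathcal A$. This value determines all $k$ thresholds, which cut $[0,\infty)$ into cells. It occurs exactly when each $|Y_i|$ lies in a prescribed cell $I_i$. Given $G$, its probability is therefore $\prod_i\tilde Q_G(I_i)$, even for a sequential procedure.

Let $y_1<\dots<y_m$ be the distinct thresholds that are at least $T$. The cells $(y_j,y_{j+1}]$ have probability vector

$$2v(0)+\int\bar v\,dG,\qquad\bar v(z)=v(z)+v(-z)-2v(0).$$

All other cells are low. Use the coordinates of Lemma A.1. The matrix with columns $\bar v(T-l)$, $l<m$, is the identity plus $o(1)$, uniformly in the thresholds. By (A.3),

$$\Big\|\int\bar v\,dM\Big\|_1\le n^{-b-(\sqrt{q_+}-\sqrt r)^2+o(1)}=o(n^{-c}).$$

Hence there is $\sigma\in\mathbb R^k$ with

$$\sum_l\sigma_l\bar v(T-l)=\int\bar v\,dM,\qquad\|\sigma\|_1\le\epsilon_nn^{-c},$$

where $\epsilon_n\to0$ does not depend on the transcript. If $m=0$, take $\sigma=0$.

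Let $\Omega=[\epsilon_nn^{-c},(1-\epsilon_n)n^{-c}]^k$. For $\omega\in\Omega$, the point $\omega+\sigma$ lies in $[0,n^{-c}]^k$. The laws $\tilde Q_{M+D_\omega+H}$ and $\tilde Q_{D_{\omega+\sigma}+H}$ agree on the cells $(y_j,y_{j+1}]$ and on the cells inside $[0,t_-]$. They therefore agree on the one remaining cell. Translating $\omega$ gives

$$\int_\Omega\prod_i\tilde Q_{M+D_\omega+H}(I_i)\,d\omega\le\int_{[0,n^{-c}]^k}\prod_i\tilde Q_{D_\omega+H}(I_i)\,d\omega .$$

Multiply by $n^{ck}$, sum over the transcripts in $E$, and integrate over $\xi$. The omitted event $\{\omega\notin\Omega\}$ has probability at most $2k\epsilon_n$. □

*Proof of Proposition 5.1.* Let $I_i$ be the cell containing $|Y_i|$, and let $A_i=\{y:|f_i(y,\mathcal T)|>1\}$. On $\mathcal A$, define

$$V=\sum_{i:\ I_i\text{ low}}\frac{1}{\Lambda_0(I_i)}\int_{A_i\cap\{|y|\in I_i\}}\phi(y)\,dy .$$

This is a function of the transcript alone. Given $G$ and $\mathcal T$, the pairs $(\beta_i,Y_i)$ are independent, each with its original law conditioned on $|Y_i|\in I_i$. Put $\eta=(c-r)/2$.

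*Step 1: $V$ is small.* Under $\mathsf P_{D+H}$, we have $\|\beta\|_0\le Kn^{1-c}$ with probability tending to one. Either form of adaptation then bounds the loss by $n^{1-c+\eta}$ with probability tending to one. The same bound holds for

$$X=\#\{i:\beta_i=0,\ |\hat\beta_i|>1\}.$$

On $\mathcal A$, Lemma A.2(i) shows that $X$ is conditionally a sum of independent Bernoulli variables with mean at least $V/2$. By Chebyshev's inequality, $X\le V/4$ has conditional probability at most $8/V$. Thus

$$\mathsf P_{D+H}(\mathcal A,\ V>4n^{1-c+\eta})\to0.$$

By Lemma A.3, the same holds under $\mathsf P_{M+D+H}$.

*Step 2: almost all signals are missed.* Work under $\mathsf P_{M+D+H}$. Put $\mu=\sqrt{2rL}$ and $\mu'=\mu+L^{1/4}$, so that $\mu'<T$ for large $n$. With probability tending to one, $(1+o(1))n^{1-b}$ indices have $\beta_i=\mu$ and $|Y_i|\le\mu'$. Let $X'$ count those among them with $|\hat\beta_i|>1$.

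On $\mathcal A$, these indices have low cells. For $|y|\le\mu'$ we have $\phi(y-\mu)\le n^{r+o(1)}\phi(y)$. By Lemma A.2(i), the conditional mean of $X'$ is at most $n^{r-b+o(1)}V$. When $V\le4n^{1-c+\eta}$, this is at most $n^{1-b-\eta+o(1)}$.

By Markov's inequality, all but a vanishing fraction of these signals incur loss at least $(\mu-1)^2$. Hence, for every $r'<r$,

$$\mathsf P_{M+D+H}\big(\mathcal A,\ \|\hat\beta-\beta\|^2\le2r'n^{1-b}L\big)\to0. \tag{A.4}$$

*Step 3: comparison with the minimax value.* Let $p=\lceil(1+\epsilon)n^{1-b}\rceil$. Then $\beta\in l_0[p]$ with probability tending to one, and $2p\ell\sim2(1+\epsilon)b\,n^{1-b}L$. Choose $\epsilon$ and $r'$ with $C(1+\epsilon)b<r'<r$. Adaptation and (A.4) force $\mathsf P_{M+D+H}(\mathcal A)\to0$. Adaptation in risk gives, by Markov's inequality,

$$\limsup\mathsf P_{M+D+H}(\mathcal A)\le C(1+\epsilon)b/r'<1.\qquad\square$$

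*Proof of Theorem 5.2(ii).* Suppose a two-pilot procedure adapts with $C<C_3$. Construct the four windows $J_0,\dots,J_3$ of (5.4) with $\rho=\rho_3$. Let $M_j$ and $D_j$ be the corresponding signal and decoy measures, with independent decoy weights, and write $\mathsf P_j=\mathsf P_{M_j+D_j}$.

As $\epsilon\to0$, we have $c_0,\zeta_0\to0$, $b_1'\to1/2$, $\zeta_1\to\rho/2$ and $c_1\to C''/2$. Since $C''<\kappa(\rho)<\rho$, we may take $\epsilon$ so small that also

$$c_0<b_1',\qquad(\sqrt{\zeta_1}-\sqrt{\zeta_0})^2>c_1. \tag{A.5}$$

Let $q_1(\xi)$ and $q_2(\xi,S_1)$ be the two pilot levels, and put $U=\{q_1\le\zeta_1\}$. The probability of $U$ does not depend on the prior. We show that both $U$ and $U^c$ have probability tending to zero.

*A low first pilot.* On $U$, the first level misses $J_2$ and $J_3$. Proposition 5.1 gives

$$\mathsf P_2(U,\ q_2\notin J_2)\to0,\qquad\mathsf P_3(U,\ q_2\notin J_3)\to0.$$

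These events depend on the data only through a threshold of level at most $\zeta_1$. By Lemma A.2(ii), with $b=b_2'$ and $(q_-,q_+)=J_2$, their probabilities are within $o(1)$ of their probabilities at $\beta=0$. Their union is $U$, so $\mathsf P(U)\to0$.

*A high first pilot.* On $U^c$, the first level misses $J_0$ and $J_1$. Let $\mathsf P_*=\mathsf P_{M_0+D_0+M_1+D_1}$. Apply Proposition 5.1 to $J_0$ with $H=M_1+D_1$, as (A.5) permits, and to $J_1$ with $H=0$. This gives

$$\mathsf P_*(U^c,\ q_2\notin J_0)\to0,\qquad\mathsf P_1(U^c,\ q_2\notin J_1)\to0.$$

The second event is determined by $(\xi,S_1)$. Apply Lemma A.3 to the procedure that only runs the first pilot, with window $(0,\zeta_1)$ and

$$M=M_0+D_0,\quad D=D_1,\quad H=M_1,\quad b=b_0',\quad r=\zeta_0,\quad c=c_1.$$

Condition (A.3) holds by (A.5). We obtain $\mathsf P_*(U^c,\ q_2\notin J_1)\to0$. Since $J_0$ and $J_1$ are disjoint, $\mathsf P(U^c)\to0$. This is a contradiction. □
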